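# Strong Independence from One-Bit Belief Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman derived strong independence in credal networks from a *strong Markov condition*, under which epistemic independence must survive arbitrary sequences of changes to individual probability measures. He asked for a version in which belief changes act on credal sets. This paper gives one. In the *proxy condition*, the only belief change is the observation of one auxiliary event, and every requirement is stated through lower expectations. The condition characterizes strong independence on every directed acyclic graph, with no positivity assumption. The characterization is also stable. If the condition holds with tolerance $\delta$, the credal set lies within total variation distance $3(mh\delta)^{1/3}$ of a set that satisfies strong independence, where $m$ counts the entries of the probability tables and $h$ is the logarithm of the number of joint states. On a family of trees with binary variables, this bound is optimal up to an absolute constant, simultaneously in $\delta$ and in the size of the network.

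## 1 Introduction

A credal network is a directed acyclic graph whose nodes carry sets of conditional probabilities. Its usual joint model is the *strong extension*, the convex hull of the Bayesian networks that can be assembled from these sets. The strong extension inherits d-separation, but it is defined through stochastic independence of individual measures. One would prefer to derive it from judgements about the prices of bets.

The main theorem of Cozman [2, Theorem 3] is a step in this direction. It says that strong independence holds exactly when epistemic independence survives every sequence of belief changes about the nondescendants of a node. The theorem has two limitations. First, a belief change selects an extreme point of the credal set and edits it, so individual measures remain in the hypothesis. Their removal is posed as a problem in [2, Section 7]. Second, the theorem says nothing about judgements that hold only approximately.

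This paper removes both limitations. Sections 2 and 3 give definitions and review earlier work. Section 4 examines the obvious repair, which is to keep only those changes of individual measures whose effect is determined by lower expectations. These turn out to be Bayesian updates, and they are too weak. Section 5 shows that Bayesian updating is sufficient once a single binary variable is added to the model (Theorem 2). The same theorem reduces Cozman's own condition to one belief change and one direction of irrelevance. Section 6 gives the stable form of the characterization (Theorem 3) and a matching lower bound (Theorem 4). Proofs are in Appendix A.

## 2 Credal sets

Each of the variables $\mathbf X=(X_1,\dots,X_n)$ has finitely many values, and at least two. Their joint state space is $\Omega$. A *credal set* $K$ is a nonempty compact convex set of densities. It is *positive* if all its members are everywhere positive. Its lower expectation is $\underline E_K[f]=\min_{p\in K}E_p[f]$, and $\underline P$ denotes lower probability. The subscript $K$ is dropped when it is clear.

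For an event $B$ with positive upper probability, $K(U|B)$ consists of the densities $p(U|B)$ with $p\in K$ and $p(B)>0$. The infimum of the corresponding expectations is $\underline E[f|B]$. If $K$ is the convex hull of a collection of densities, then $K(U|B)$ is the convex hull of their conditionals, where these are defined.

Write $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$. The minimax theorem gives
$$
\operatorname{dist}(p,K):=\min_{r\in K}\|p-r\|=\max_{0\le f\le1}\big(\underline E_K[f]-E_p[f]\big).\tag{1}
$$
Hence the Hausdorff distance between two credal sets is
$$
\rho(K,K')=\max_{0\le f\le1}\big|\underline E_K[f]-\underline E_{K'}[f]\big| .
$$

### 2.1 Epistemic independence

Following Walley [11], $U$ is *epistemically irrelevant* to $V$ given $W$ if $K(V|u,w)=K(V|w)$ whenever both sides are defined. *Epistemic independence* is irrelevance in both directions.

### 2.2 Strong independence

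Strong independence asks for stochastic independence at every extreme point of $K$. Several justifications have followed that of [2]. Moral and Cano [8] require epistemic independence to persist when the joint set is combined with compatible marginal information. Cozman [3] uses partial exchangeability and de Finetti's representation. Exchangeability is combined with irrelevance, for infinite sequences, in [4, 6]. Zaffalon and Miranda [12] characterize the strong product of two marginals through axioms of state independence. De Bock and de Cooman [5] obtain factorization from assessments about non-binary choice.

The condition in Section 5 is closest to the exchangeability arguments, with one event in place of an infinite sequence. To my knowledge, the earlier characterizations come with no stability bound.

## 3 Credal networks and the strong Markov condition

Fix a directed acyclic graph on $\mathbf X$, numbered so that parents precede their children. Let $A_i$ be the parents of $X_i$, let $N_i$ be its nondescendants (excluding $X_i$), and let $D_i=N_i\setminus A_i$.

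A *credal network* assigns a credal set $L_i(a)$ for $X_i$ to each value $a$ of $A_i$. A credal set $K$ on $\Omega$ is an *extension* if $K(X_i|a)\subseteq L_i(a)$ whenever the left side is defined. From now on $K$ is an extension. No generality is lost, since the local sets may contain all densities.

A density *factorizes* if it has the form
$$
p_\theta(x)=\prod_i\theta_i(x_i|a_i)\tag{2}
$$
for conditional densities $\theta_i$. The *strong extension* $S$ is the convex hull of the densities (2) with $\theta_i(\cdot|a)\in L_i(a)$ for all $i,a$. Call a credal set *strongly factorized* if all its extreme points factorize. This is the Markov condition with strong independence, imposed on the extreme points of the joint set.

The *standard Markov condition* says that each $X_i$ is epistemically independent of $D_i$ given $A_i$. For positive $K$, a *belief change at $i$* acts as follows. One extreme point $p$ is replaced by $p'(N_i)\,p(\mathbf X\setminus N_i\,|\,N_i)$, where $p'$ is any positive density. The new credal set is the closed convex hull of this density and the other extreme points. The *strong Markov condition* requires, for each $i$, that $X_i$ be epistemically independent of $D_i$ given $A_i$ after every finite sequence of belief changes at $i$.

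In these terms, [2, Theorem 3] states that the strong Markov condition holds if and only if $K$ is strongly factorized. Positivity is needed for this statement. For two unconnected binary variables, the convex hull of the point masses at $(0,0)$ and $(1,1)$ is strongly factorized, yet neither variable is irrelevant to the other.

## 4 Belief changes that respect equivalence

Two sets of densities with the same convex hull have the same lower expectations. A belief change with a behavioral meaning should therefore treat them alike.

**Definition 1.** *A* revision rule at $i$ *is a map $\Phi$ from positive densities on $\Omega$ to positive densities on $\Omega$ that preserves the conditional density given $N_i$. It acts on sets member by member. It* respects equivalence *if sets with the same convex hull have images with the same convex hull.*

No continuity is assumed.

**Theorem 1.** *A revision rule at $i$ respects equivalence if and only if $\Phi(p)\propto\ell(N_i)\,p$ for one fixed positive function $\ell$. Moreover, let $K$ be a positive extension that contains $S$ and satisfies the standard Markov condition. Then $X_i$ remains epistemically independent of $D_i$ given $A_i$ after any sequence of such revisions.*

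**Example 1.** Take two unconnected binary variables with $p(x),p(y)\in[2/5,1/2]$. The largest extension that satisfies the standard Markov condition has the extreme point
$$
\big(p(x,y),p(x,y^c),p(x^c,y),p(x^c,y^c)\big)=(2/9,\,2/9,\,2/9,\,1/3);
$$
see [11, Section 9.3.4] and [2, Example 2]. This density does not factorize. By Theorem 1, epistemic independence nevertheless survives every revision that respects equivalence. ◊

## 5 The proxy condition

Section 4 suggests keeping Bayesian updating and enlarging what can be observed. An *entry* is a triple $e=(i,a,z)$, where $a$ is a value of $A_i$ and $z$ is a value of $X_i$. It names one cell of a conditional probability table.

**Definition 2.** *A* proxy *for $e=(i,a,z)$ is a variable $T\in\{0,1\}$ together with a credal set $K^e(\mathbf X,T)$ whose marginal on $\mathbf X$ is $K$, such that*
$$
\underline E_{K^e}\Big[g(D_i)\,1_{\{A_i=a\}}\big(T-1_{\{X_i=z\}}\big)\Big]=0\quad\text{for every real function }g.\tag{3}
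$$

One may think of $T$ as recording whether a separate trial of the mechanism behind $X_i$, run in circumstances $a$, produced $z$. Expression (3) says that when the parents equal $a$, a bet on $\{X_i=z\}$ can be swapped freely for the same bet on $\{T=1\}$, whatever the other nondescendants are.

**Definition 3 (Proxy condition).** *The set $K$ satisfies the proxy condition with tolerance $\delta\ge0$ if every entry $e$ has a proxy such that*
$$
\underline E_{K^e}[f\,|\,T=t]\ \ge\ \underline E_K[f]-\delta\tag{4}
$$
*for every $f:\Omega\to[0,1]$ and every $t$ with positive upper probability. When no tolerance is mentioned, $\delta=0$.*

For $\delta=0$, Expression (4) is one half of the statement that $T$ is epistemically irrelevant to $\mathbf X$: observing $T$ lowers no buying price. Each requirement is vacuous on its own, since $T=1_{\{X_i=z\}}$ satisfies (3) and an unrelated coin satisfies (4). Different entries may use unrelated proxies. The standard Markov condition is not assumed.

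**Theorem 2.** *The following are equivalent:*

(a) *$K$ is strongly factorized;*

(b) *$K$ satisfies the proxy condition.*

*The strong extension is the largest extension that satisfies (b). If $K$ is positive, each proxy in (b) can be chosen epistemically independent of $\mathbf X$, and (a) and (b) are also equivalent to each of the following:*

(c) *$K$ satisfies the strong Markov condition;*

(d) *for each $i$, after any single belief change at $i$, $X_i$ is epistemically irrelevant to $D_i$ given $A_i$.*

The equivalence of (a) and (c) is Cozman's, and the proof that (d) implies (a) refines his argument. The step from (b) to (a) uses the fact that conditioning cannot split an extreme point inside its own convex set. Hewitt and Savage [7] used this device for exchangeable measures.

**Example 2.** The extreme point in Example 1 has $p(y|x)=1/2$ and $p(y|x^c)=2/5$. Any proxy for $\{Y=y\}$ contains a density with marginal $p$, and under this density $\{T=1\}$ has the same two conditional probabilities. Observing $T$ therefore splits $p$ into two distinct densities. Since $p$ is extreme, one of them leaves the credal set, and some lower expectation falls. ◊

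## 6 Stability

Let $m$ be the number of entries and let $h=\ln|\Omega|$. The main result extends the implication from (b) to (a) to every tolerance.

**Theorem 3.** *If $K$ satisfies the proxy condition with tolerance $\delta$, there is a strongly factorized credal set $K^*\subseteq S$ with*
$$
\rho(K,K^*)\le 3\,(mh\delta)^{1/3}.
$$
*In particular, $\underline E_K[f]\ge\underline E_S[f]-3(mh\delta)^{1/3}$ for all $f:\Omega\to[0,1]$.*

The bound involves neither the number of extreme points nor any lower bound on probabilities. With bounded numbers of values and parents, $mh=O(n^2)$.

Extremality alone is not enough to prove this, because an extreme point can be very close to an average of distant points of $K$. The proof instead minimizes an expectation plus a multiple of the entropy. It adapts the idea, familiar from correlation rounding [10], that conditioning on a correlated variable must use up entropy.

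Separation properties degrade at the same rate.

**Corollary 1.** *Under the hypothesis of Theorem 3, let $\mathbf U$ and $\mathbf V$ be d-separated by $\mathbf W$, and suppose $\underline P(v,w)>0$. For every $f(\mathbf U)$ with values in $[0,1]$,*
$$
\big|\underline E[f|v,w]-\underline E[f|w]\big|\le \frac{6\,(mh\delta)^{1/3}}{\underline P(v,w)} .
$$

Both the cube root and the factor $mh$ in Theorem 3 are needed. Let $\mathcal T_k$ be the tree on $2k+1$ binary variables with arcs
$$
U_1\to U_2\to\cdots\to U_k\to W,\qquad W\to V_j\quad(j=1,\dots,k).
$$

**Theorem 4.** *For every $k\ge1$ and $\delta>0$ there is a credal set $K$ that satisfies the proxy condition on $\mathcal T_k$ with tolerance $\delta$, and for which*
$$
\rho(K,K^*)\ge\frac1{1600}\min\big\{1,(mh\delta)^{1/3}\big\}
$$
*for every strongly factorized $K^*$.*

On these trees, with $n=2k+1$, the worst distance to strong independence is therefore of order $\min\{1,(n^2\delta)^{1/3}\}$. It tends to zero exactly when $\delta=o(n^{-2})$.

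## 7 Discussion

Theorem 2 derives the strong extension from the local credal sets and two judgements per table entry: indifference between two bets, and irrelevance of one observation. Both judgements concern lower expectations. Individual measures and stochastic independence appear only in the conclusion, which is the improvement requested in [2]. Theorem 1 explains why the observed event is placed outside the network.

Theorems 3 and 4 determine how accurate the irrelevance judgements must be. An accuracy that is inverse polynomial in the size of the tables controls all joint lower expectations, although the joint space may be exponentially large. The constants have not been optimized. Theorem 4 concerns one family of trees, and other graphs may admit better bounds. Variables with infinitely many values are not treated here.

## A Proofs

Logarithms are natural. Entropy, mutual information and relative entropy are written $H$, $I$ and $\mathrm{KL}$. We use standard facts from [1], including Pinsker's inequality $\|p-q\|^2\le\frac12\mathrm{KL}(p\|q)$ and the bound
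$$
|H(p)-H(q)|\le\delta h+\delta\big(1+\ln(1/\delta)\big)\quad\text{if }\|p-q\|\le\delta\le1.\tag{5}
$$
To obtain (5), apply Fano's inequality to a maximal coupling of $p$ and $q$. The binary entropy of $\tau$ is at most $\tau(1+\ln(1/\tau))$, which increases on $(0,1]$.

A *lift* of $p$ at $e=(i,a,z)$ is a density $p^e(\mathbf X,T)$ with marginal $p$ such that
$$
p^e(a,d,T=1)=p(a,d,X_i=z)\quad\text{for every value $d$ of }D_i.\tag{6}
$$
It is a *$\delta$-lift* if also $\operatorname{dist}(p^e(\mathbf X|t),K)\le\delta$ whenever $p^e(t)>0$.

**Lemma 1.** *If $K$ satisfies the proxy condition with tolerance $\delta$, every $p\in K$ has a $\delta$-lift at every entry. Conversely, the condition holds if $K$ is the convex hull of densities that have $\delta$-lifts at every entry.*

*Proof.* Applying (3) to $g$ and $-g$ shows that it holds exactly when every member of $K^e$ satisfies (6). By (1), Expression (4) holds exactly when every member of $K^e$ satisfies the distance bound. This proves the first claim.

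For the converse, (1) shows that the distance bound is equivalent to the linear inequalities
$$
E_{p^e}\big[1_{\{T=t\}}(f-\underline E_K[f]+\delta)\big]\ge0\qquad(0\le f\le1,\ t=0,1).
$$
So the $\delta$-lifts of members of $K$ form a compact convex set. By hypothesis its marginal is all of $K$. Take this set as $K^e$. ◊

For $p\in K$, let $\hat p$ be the density (2) with $\theta_i(\cdot|a)=p(X_i|a)$ when $p(a)>0$, and with $\theta_i(\cdot|a)$ any member of $L_i(a)$ otherwise. Then $\hat p$ factorizes and belongs to $S$.

**Lemma 2.** *For $p\in K$ and any choice of lifts $p^e$, one for each entry,*
$$
\mathrm{KL}(p\|\hat p)\le\sum_i I_p(X_i;D_i|A_i)\le\sum_e I_{p^e}(\mathbf X;T).
$$

*Proof.* By the chain rule,
$$
\mathrm{KL}(p\|\hat p)=\sum_i\big[H(X_i|A_i)-H(X_i|X_1,\dots,X_{i-1})\big].
$$
The first inequality follows because $X_1,\dots,X_{i-1}$ all belong to $N_i$.

For the second, it suffices to prove, for each $e=(i,a,z)$, that
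$$
I_{p^e}(\mathbf X;T)\ge\sum_d p(a,d,z)\ln\frac{p(z|a,d)}{p(z|a)},\tag{7}
$$
and then to sum over entries. Terms of probability zero are omitted, so (7) is trivial if $p(a,z)=0$. Otherwise put $\tau=p^e(T=1)>0$ and $\bar s=p(z|a)$. Put $s_d=p(z|a,d)$, which equals $p^e(T=1|a,d)$ by (6).

Let $\varphi(s,\tau)=s\ln(s/\tau)-s+\tau\ge0$. The relative entropy between Bernoulli laws with parameters $s$ and $\tau$ is $\varphi(s,\tau)+\varphi(1-s,1-\tau)$. Now $I(\mathbf X;T)\ge I(N_i;T)$, and $I(N_i;T)$ is an average of such relative entropies over the values of $N_i$. Keeping only the values with $A_i=a$ gives
$$
I_{p^e}(\mathbf X;T)\ge\sum_dp(a,d)\,\varphi(s_d,\tau)=\sum_dp(a,d)\,s_d\ln\frac{s_d}{\bar s}+p(a)\,\varphi(\bar s,\tau).
$$
This implies (7). ◊

**Theorem 1:** Reweighting by a fixed $\ell$ maps the convex hull of a set onto the convex hull of its image, so it respects equivalence.

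Conversely, any revision rule has the form $\Phi(p)=\ell_p(N_i)\,p$ with $\ell_p>0$. Take $p$ and $q$ whose conditionals given $N_i=\nu$ differ for every $\nu$, and let $r=(p+q)/2$. The sets $\{p,q\}$ and $\{p,q,r\}$ have the same convex hull, so $\Phi(r)=c\,\Phi(p)+(1-c)\Phi(q)$ for some $c\in[0,1]$. For each $\nu$ the vectors $p(\nu,\cdot)$ and $q(\nu,\cdot)$ are linearly independent. Comparing coefficients gives
$$
c\,\ell_p(\nu)=\tfrac12\ell_r(\nu)=(1-c)\,\ell_q(\nu).
$$
Thus $\ell_p$ and $\ell_q$ are proportional. For arbitrary $p$ and $q$, compare both with a third positive density whose conditionals differ from theirs at every $\nu$. One exists because $X_i$ has at least two values. Hence all the functions $\ell_p$ are proportional.

A sequence of such revisions is again a reweighting by some $\ell$. Let $K'$ be the revised set. We have $K'(X_i|a,d)=K(X_i|a,d)=L_i(a)$, by the Markov condition and $S\subseteq K$. Convexity then gives $K'(X_i|a)\subseteq L_i(a)$. Equality holds because the revision of a density $p_\theta$ in $S$ still has conditional $\theta_i(\cdot|a)$.

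In the other direction, $K'(D_i|a,z)$ and $K'(D_i|a)$ are the images of the equal sets $K(D_i|a,z)$ and $K(D_i|a)$ under reweighting by $\ell(a,\cdot)$. So they are equal. ◊

**Theorem 2:** (b) ⇒ (a). Let $p$ be an extreme point of $K$, and take a $0$-lift $p^e$ at each entry. Then $p=\sum_tp^e(t)\,p^e(\mathbf X|t)$ is a convex combination of members of $K$. Hence $p^e(\mathbf X|t)=p$ whenever $p^e(t)>0$, so $I_{p^e}(\mathbf X;T)=0$. Lemma 2 gives $p=\hat p$. Thus $K$ is strongly factorized and $K\subseteq S$.

(a) ⇒ (b). Let $\Theta$ be the compact set of all $\theta$ with $p_\theta\in K$. For $e=(i,a,z)$ and $\theta\in\Theta$, take the product of $p_\theta$ and a Bernoulli law for $T$ with parameter $\theta_i(z|a)$. Let $K^e$ be the convex hull of these products. Its marginal is $K$ by (a). Each product satisfies (6), since $p_\theta(a,d,z)=p_\theta(a,d)\,\theta_i(z|a)$. Also $K^e(\mathbf X|t)\subseteq K$. This proves (b).

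If $K$ is positive, all these products are positive. Then $K^e(\mathbf X|t)=K$ and $K^e(T|x)=K^e(T)$, which is epistemic independence.

The set $S$ is an extension, by convexity of the local sets, and it is strongly factorized. So it satisfies (b). We saw above that it contains every extension that does.

For the remaining implications, assume that $K$ is positive.

(a) ⇒ (c). Fix $i$, and let $\mathcal C$ be the set of positive densities under which $X_i$ and $D_i$ are stochastically independent given $A_i$. By (a), $K$ is the convex hull of a compact subset of $\mathcal C$. A belief change at $i$ preserves this property, because it leaves $p(X_i|N_i)$ unchanged. Each $p\in\mathcal C$ has $p(X_i|a,d)=p(X_i|a)$ and $p(D_i|a,z)=p(D_i|a)$. Taking convex hulls gives epistemic independence.

(c) ⇒ (d) is immediate.

(d) ⇒ (a). Suppose that an extreme point $p$ does not factorize. By the first inequality of Lemma 2, there are $i,a,z$ for which $d\mapsto p(z|a,d)$ is not constant. Let $d^*$ maximize this function. Positivity and compactness give $c=\max_{r\in K}r(d^*|a)<1$.

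Change the marginal of $p$ to a positive $p'$ with $p'(d^*|a)=c'>c$. In the new credal set, the upper probability of $d^*$ given $a$ is $c'$. Under the changed density, the probability of $d^*$ given $(a,z)$ is
$$
\frac{c'\,p(z|a,d^*)}{\sum_dp'(d|a)\,p(z|a,d)}>c'.
$$
This contradicts (d). ◊

**Theorem 3:** Put $\varepsilon=(mh\delta)^{1/3}$. If $\varepsilon=0$, take $K^*=K$ by Theorem 2. If $\varepsilon>1/3$, take $K^*=S$. So assume $0<\varepsilon\le1/3$. Since $mh>1$, we have $\delta<1$.

Fix $f:\Omega\to[0,1]$ and put $\eta=\varepsilon/h$. Let $p$ minimize
$$
F(r)=E_r[f]+\eta H(r)
$$
over $r\in K$. Since $0\le H\le h$,
$$
E_p[f]\le\underline E_K[f]+\varepsilon.\tag{8}
$$

Take a $\delta$-lift $p^e$ at each entry. Each conditional $p^e(\mathbf X|t)$ is within $\delta$ of a member of $K$. By (5) and the minimality of $p$,
$$
F\big(p^e(\mathbf X|t)\big)\ge F(p)-\delta-\eta\big[\delta h+\delta(1+\ln(1/\delta))\big].
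$$
The average of the left side with weights $p^e(t)$ is $F(p)-\eta\,I_{p^e}(\mathbf X;T)$. Therefore
$$
I_{p^e}(\mathbf X;T)\le\delta/\eta+\delta h+\delta(1+\ln(1/\delta)).
$$
Summing over the $m$ entries and substituting $\delta=\varepsilon^3/(mh)$ gives
$$
\sum_eI_{p^e}(\mathbf X;T)\le\varepsilon^2+\varepsilon^3+\frac{\varepsilon^3}{h}\big(1+\ln h+\ln m+3\ln(1/\varepsilon)\big).
$$

The table of $X_i$ has at most as many entries as $(X_1,\dots,X_i)$ has values. Hence $m\le2|\Omega|\le|\Omega|^2$, so $\ln m\le2h$. Also $1+\ln h\le h$. Finally $3\varepsilon\ln(1/\varepsilon)/h\le5/3$, because $\varepsilon\ln(1/\varepsilon)\le0.37$ and $h\ge0.69$. The sum is thus at most
$$
\varepsilon^2(1+4\varepsilon+5/3)\le4\varepsilon^2 .
$$
Lemma 2 and Pinsker's inequality now give $\|p-\hat p\|\le\sqrt2\,\varepsilon$.

Let $K^*$ be the convex hull of all factorizing densities in $S$ that are within $\sqrt2\,\varepsilon$ of $K$. These densities form a nonempty compact set that does not depend on $f$. So $K^*$ is a strongly factorized credal set contained in $S$. By its definition, $\underline E_{K^*}[f]\ge\underline E_K[f]-\sqrt2\,\varepsilon$. Since $\hat p\in K^*$, Expression (8) gives $\underline E_{K^*}[f]\le\underline E_K[f]+(1+\sqrt2)\varepsilon$. As $f$ was arbitrary, $\rho(K,K^*)\le3\varepsilon$. ◊

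**Corollary 1:** Put $\gamma=3(mh\delta)^{1/3}$ and $\beta=\underline P(v,w)$. The claim is trivial unless $\gamma<\beta$. In that case every member of $K^*$ gives $(v,w)$ positive probability.

Let $B$ be either conditioning event, and take $r\in K$ and $q\in K^*$ with $\|r-q\|\le\gamma$. The function $1_B\,(f-E_q[f|B])$ has mean zero under $q$, and its range lies in an interval of length one. Hence
$$
r(B)\,\big|E_r[f|B]-E_q[f|B]\big|\le\gamma .
$$
Every member of either set has such a partner in the other, so $|\underline E_K[f|B]-\underline E_{K^*}[f|B]|\le\gamma/\beta$.

The extreme points of $K^*$ factorize and therefore obey d-separation [9]. Thus $\underline E_{K^*}[f|v,w]=\underline E_{K^*}[f|w]$, and the triangle inequality finishes the proof. ◊

**Theorem 4:** Let all variables take the values $\pm1$. Put
$$
\varepsilon=\min\{1/10,\ (k^2\delta/3)^{1/3}\},\qquad\alpha=\varepsilon/\sqrt k .
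$$

*Step 1: the credal set.* For $\lambda\in[0,1]$ and $\mu\in[-1,1]$, define
$$
\psi(\lambda,\mu)=\lambda+\tfrac14\lambda(1-\lambda)(1-\mu^2).
$$
This function satisfies
$$
\lambda\le\psi\le\min\{1,\tfrac54\lambda\},\qquad\frac{\partial\psi}{\partial\lambda}\ge\frac34,\qquad\psi(c\lambda,\mu)\ge c\,\psi(\lambda,\mu)\quad(0\le c\le1).\tag{9}
$$
Writing $y=(1-|\mu|)/2$, we have $\psi\le\lambda(1+y)$. Therefore
$$
\tfrac12(1+|\mu|)\,\psi(\lambda,\mu)\le\lambda(1-y)(1+y)\le\lambda.\tag{10}
$$

Call a density a *generator* if it has the following form. The variable $W$ is uniform, and $W,(U_1,V_1),\dots,(U_k,V_k)$ are mutually independent. The variable $U_j$ has mean $\mu_j$, and $V_j$ has mean $b_j(u)$ given $U_j=u$. For some $\lambda_1,\dots,\lambda_k\in[0,1]$,
$$
0\le u\,b_j(u)\le\alpha\,\psi(\lambda_j,\mu_j)\quad(u=\pm1),\qquad\sum_j\lambda_j\le k/2.\tag{11}
$$
The generators form a compact set. Let $K$ be their convex hull.

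*Step 2: the proxy condition.* By Lemma 1, it suffices to give $\delta$-lifts of a generator $p$. Under $p$, each of $U_1,\dots,U_k,W$ is independent of its nondescendants. At their entries, an independent coin with the appropriate bias gives a $0$-lift.

Now fix $V_j$, and write $U,b,\mu,\lambda$ for $U_j,b_j,\mu_j,\lambda_j$. Introduce a sign $R$ with conditional law
$$
\kappa(t|u)=\tfrac12\big(1+t\,b(u)\big)\quad\text{given }U=u.
$$
With $\bar b=E[b(U)]$, the event $\{R=t\}$ has probability $\pi_t=(1+t\bar b)/2$. The mean $\mu_t$ of $U$ given $R=t$ satisfies
$$
\mu_t-\mu=\frac{t\operatorname{Cov}(U,b(U))}{1+t\bar b},\qquad\text{so}\qquad|\mu_t-\mu|\le2\alpha .
$$
Since $\sum_t\pi_t(\mu_t-\mu)=0$ and $|\kappa(t|u)-\pi_t|\le\alpha$, we have $|\sum_t\kappa(t|u)(\mu_t-\mu)|\le4\alpha^2$. Expanding the square gives $\sum_t\kappa(t|u)\mu_t^2\le\mu^2+12\alpha^2$. Consequently
$$
\bar\psi(u):=\sum_t\kappa(t|u)\,\psi(\lambda,\mu_t)\ \ge\ \psi(\lambda,\mu)-3\alpha^2\lambda(1-\lambda).\tag{12}
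$$

Define $b^t(u)=b(u)\,\psi(\lambda,\mu_t)/\bar\psi(u)$. If $\lambda=0$, then $b=0$, and we set $b^t=0$. In both cases
$$
\sum_t\kappa(t|u)\,b^t(u)=b(u).\tag{13}
$$
For $\lambda>0$, (9) gives $\psi(\lambda,\mu_t)/\bar\psi(u)\le5/4$. Combining this with (11), (12) and the derivative bound in (9), we obtain
$$
0\le u\,b^t(u)\le\alpha\Big[\psi(\lambda,\mu_t)+\tfrac{15}4\alpha^2\lambda(1-\lambda)\Big]\le\alpha\,\psi(\lambda',\mu_t),\tag{14}
$$
where $\lambda'=\lambda+5\alpha^2\lambda(1-\lambda)\le1$. This also holds when $\lambda=0$.

Build a joint density in three stages. Draw all network variables except $V_j$ from $p$. Draw $R$ from $\kappa(\cdot|U)$. Draw $V_j$ with mean $b^R(U)$. By (13), the marginal on the network is $p$. Given the nondescendants of $V_j$, the variables $R$ and $V_j$ have the same law. So $T=1_{\{R=z\}}$ gives a lift at each entry of $V_j$ with value $z$.

Given $R=t$, the network has the product form of a generator, with $(\mu_j,b_j,\lambda_j)$ replaced by $(\mu_t,b^t,\lambda')$. By (14), only the last constraint in (11) can fail, and the new sum of the $\lambda_l$ is at most $k/2+\frac32\alpha^2$. Multiply all the new $b_l$ and $\lambda_l$ by $c=1-3\alpha^2/k$. By (9), the result is a generator.

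It remains to bound the cost of this rescaling. For two signs with means $\beta$ and $\beta'$, relative entropy is at most the $\chi^2$ divergence $(\beta-\beta')^2/(1-\beta'^2)$. Given $U_1,\dots,U_k,W$, the $V_l$ are independent, with means of absolute value at most $\alpha$. So the relative entropy between the densities before and after rescaling is at most $2k(1-c)^2\alpha^2$. By Pinsker's inequality, their distance is at most
$$
\sqrt k\,(1-c)\,\alpha=3\varepsilon^3/k^2\le\delta .
$$
Thus the lift is a $\delta$-lift.

*Step 3: a test function.* Let $G(v)=\operatorname{sign}(v_1+\dots+v_k)$, with $\operatorname{sign}0=0$. In the multilinear expansion $G(v)=\sum_J\hat G_J\prod_{j\in J}v_j$, only sets $J$ of odd size occur, and $\sum_J\hat G_J^2\le1$.

Let $Z$ be a sum of $k$ independent uniform signs. By symmetry, every coefficient of degree one equals $\sigma/\sqrt k$, where $\sigma=E|Z|/\sqrt k$. Hölder's inequality $E Z^2\le(E|Z|)^{2/3}(EZ^4)^{1/3}$, together with $EZ^4\le3k^2$, gives $\sigma\ge1/\sqrt3$.

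For independent signs with means $\beta_j\in[-\alpha,\alpha]$, the Cauchy–Schwarz inequality gives
$$
\Big|E[G]-\frac\sigma{\sqrt k}\sum_j\beta_j\Big|\le\Big(\sum_{l=3,5,\dots}\binom kl\alpha^{2l}\Big)^{1/2}\le\Big(\sum_{l=3,5,\dots}\frac{\varepsilon^{2l}}{l!}\Big)^{1/2}\le\frac{\varepsilon^3}2.\tag{15}
$$

Write $\mathbf U=(U_j)$ and $\mathbf V=(V_j)$, and let $\circ$ denote the coordinatewise product. Under a generator, $b_j(1)\ge0\ge b_j(-1)$, so (10) and (11) give $|E[V_j]|\le\alpha\lambda_j$. The $V_j$ are independent of one another and of $W$. By (15) and convexity, for every function $s:\{\pm1\}\to\{\pm1\}^k$,
$$
E_r\big[G(s(W)\circ\mathbf V)\big]\le\tfrac12\sigma\varepsilon+\tfrac12\varepsilon^3\quad\text{for all }r\in K.\tag{16}
$$

Let $p^\circ$ be the generator with $\mu_j=0$, $\lambda_j=1/2$ and $b_j(u)=9\alpha u/16$. Under $p^\circ$, the products $U_jV_j$ are independent with mean $9\alpha/16$. So (15) gives
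$$
E_{p^\circ}\big[G(\mathbf U\circ\mathbf V)\big]\ge\tfrac9{16}\sigma\varepsilon-\tfrac12\varepsilon^3.\tag{17}
$$

*Step 4: the distance.* Let $K^*$ be strongly factorized and put $\gamma=\rho(K,K^*)$. Let $q$ be an extreme point of $K^*$ that maximizes the expectation of $G(\mathbf U\circ\mathbf V)$. Since $q$ factorizes on $\mathcal T_k$, given $W=w$ the $V_j$ are independent of one another and of $\mathbf U$. Let $s_j(w)\in\{\pm1\}$ be the sign of the conditional mean of $V_j$, chosen arbitrarily if that mean is zero or undefined.

Given $(\mathbf U,W)$, the mean of $U_jV_j$ is at most that of $s_j(W)V_j$. The function $G$ is nondecreasing in each coordinate and takes values in $[-1,1]$. Hence
$$
\begin{aligned}
E_{p^\circ}[G(\mathbf U\circ\mathbf V)]&\le E_q[G(\mathbf U\circ\mathbf V)]+2\gamma\\
&\le E_q[G(s(W)\circ\mathbf V)]+2\gamma\\
&\le\max_{r\in K}E_r[G(s(W)\circ\mathbf V)]+4\gamma .
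\end{aligned}
$$
By (16) and (17), and since $\varepsilon\le1/10$,
$$
4\gamma\ge\sigma\varepsilon/16-\varepsilon^3\ge\varepsilon/40 .
$$

Finally, $m=8k+2$ and $h=(2k+1)\ln2$, so $mh\le21k^2$. It follows that $\varepsilon\ge\frac1{10}\min\{1,(mh\delta)^{1/3}\}$. The claim now follows from $\gamma\ge\varepsilon/160$. ◊
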